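\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\Fit}{\texttt{Fit}}
\DeclareMathOperator{\med}{med}

\title{\huge Does Pessimism Need More Than Supervised Learning?}
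\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pessimism lets offline reinforcement learning (RL) compete with any policy that the data cover. With general function approximation, this guarantee has come at two costs that supervised learning does not pay. The function class must be closed under Bellman backups, or be accompanied by a class of density ratios. The learner must also solve a minimax problem, or construct pointwise confidence intervals. We remove both costs at once. Our algorithm assumes that the class approximately contains the Q-function of each policy. It runs in polynomial time given an oracle for least-squares regression with a rectified output. The data may be trajectories logged by an unknown, adaptive and non-Markov experimenter.

We prove a data-dependent suboptimality bound that requires no coverage assumption. For returns in $[0,1]$, horizon $H$, $K$ trajectories and a class of complexity $D$, the loss against any policy with concentrability $C$ is $\widetilde O(H^{3/2}(CD/K)^{1/4})$. It improves to $\widetilde O(H^2\sqrt{CD/K})$ for $D$-dimensional linear classes. An approximation error $\zeta$ adds only $15H\zeta$. The proof rests on a pathwise inequality: if a candidate value function underestimates a covered policy, a single rectified member of the class per step exposes this on the logged trajectories. We also show that an oracle that solves only well-specified regression problems does not suffice, even when the class is closed under Bellman backups.
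\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) seeks a good policy from trajectories that someone else has logged. Such a log rarely covers every policy. \citet{jin2021} showed that it does not have to. If value iteration subtracts a valid confidence width from each backup, its loss depends only on the uncertainty along an optimal trajectory, however the data were collected. They constructed such widths for linear and kernel models, and left their construction for other function approximators as a sufficient condition to be verified.

In supervised learning, passing to a general function class takes little. The class should contain the target, and we should be able to minimize an empirical loss over it. The general theory of pessimism asks for more in two respects \citep{jiang2025}:
\begin{itemize}
\item[(i)] \emph{Representation.} The class is assumed to be closed under Bellman backups, or a second class is assumed to contain density ratios. Closure, also called Bellman completeness, can be destroyed by making the class larger.
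\item[(ii)] \emph{Computation.} Pointwise confidence widths can be vacuous for nonlinear classes. Their replacements optimize over all Bellman-consistent functions, which is a minimax problem that couples the steps of the episode.
\end{itemize}
This leads to the question that we study:
\begin{center}
{\it Can offline RL compete with every covered policy\\ using only realizability and a supervised learning oracle?}
\end{center}

We show that it can, by an algorithm that we call pessimism via audited regression (PAR). Our contributions are as follows.
\begin{enumerate}[(i)]
\item We prove an inequality that takes the place of Bellman completeness (Lemma~\ref{lem:key}). It holds on each trajectory separately. It shows that the Bellman inequalities of an \emph{arbitrary} candidate $Q$ need only be tested against the functions $(f-Q)_+$, where $f$ ranges over the class.
\item We turn this inequality into a polynomial-time reduction from offline RL to regression (Theorem~\ref{thm:main}). The reduction needs no completeness, no class of density ratios or policies, and no knowledge of the behavior policy. It returns a policy together with a certified lower bound on its value.
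\item We derive polynomial sample bounds against all covered policies simultaneously, for adaptively collected data (Corollary~\ref{cor:rate}). The approximation error is not multiplied by the coverage coefficient or by the dimension.
\item We prove that the oracle must be able to fit labels whose regression function lies outside the class (Theorem~\ref{thm:lower}). Well-specified regression, which suffices under full coverage and completeness, can require exponentially many trajectories or calls under partial coverage.
\end{enumerate}
Our two structural assumptions are that the data consist of trajectories and that the Q-function of every policy is realizable. Known lower bounds rule out the natural weakening of each. Unlinked transitions do not suffice \citep{foster2022}, and neither does realizability of the optimal Q-function alone \citep{liu2026}.

\subsection{Related Works}

\citet{xie2021} extended pessimism to general function classes under Bellman completeness. Their practical algorithm and that of \citet{cheng2022} obtain a pessimistic critic from a minimax problem, and such a critic is still taken as an oracle in recent work \citep{li2026}. Methods based on linear programming replace completeness by a realizable class of density ratios \citep{zhan2022}. For linear MDPs and linear Bellman complete classes, polynomial-time actor-critic and primal-dual methods are known \citep{zanette2021,gabbianelli2024,neu2025}.

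\citet{chen2019} conjectured that realizability and concentrability do not suffice for offline RL. \citet{foster2022} proved this for unlinked transitions, even when all policies are realizable. Lower bounds for trajectories hold when only the target or optimal policy is realizable \citep{jia2024,liu2026}. On the positive side, \citet{bvft} need only realizability, under a coverage condition stronger than all-policy concentrability.

The closest earlier work is that of \citet{tkachuk2024}, who build on \citet{weisz2023}. They show that trajectories suffice when the Q-functions of all policies are \emph{linear}, the behavior policy is fixed and Markov, and \emph{all} policies are covered. Their method is not computationally efficient. \citet{zheng2026} gave a polynomial-time algorithm for linear classes from logged trajectories. We know of no published oracle-efficient algorithm for general classes under all-policy realizability, even with full coverage.

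Several of our tools are borrowed. That randomizing a policy realizes intermediate values is used by \citet{weisz2023} and \citet{zheng2026}. Our telescoping step is a one-sided, pathwise relative of the on-policy contraction of \citet{tsitsiklis1997}. The Lagrangian lower bound in Section~\ref{sec:weights} is due to \citet{jiang2020}. Testing residuals against a family of functions appears in \citet{zanette2022}, and the interaction with an auditor follows \citet{hebert2018}. We use the perturbed leader of \citet{kalai2005} and the sampled ensembles of \citet{schapire1998}. Our last phase is the softmax update of \citet{xie2021}, used much as in the imitation method of \citet{moulin2025}. The lower bound hides a partition of the states as in \citet{foster2022}. It is an offline counterpart of the separations between exploration and regression in \citet{golowich2024} and \citet{rohatgi2025}.

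\section{Preliminaries}

\subsection{Episodic MDP and Performance Metric}

The environment is an episodic Markov decision process (MDP) with an arbitrary state space $\cS$, an action set $\cA$ of finite size $A$, horizon $H$ and initial state $x$. Rewards may be random and lie in $[0,1/H]$, so that returns lie in $[0,1]$. For rewards in $[0,1]$, all values and errors should be multiplied by $H$. All functions are assumed measurable.

A policy $\pi=\{\pi_h\}_{h=1}^H$ is Markov and may be randomized. We write $Q_h^\pi$ and $V_h^\pi$ for its value functions, $d_h^\pi$ for the law of $(s_h,a_h)$, and $J(\pi)=V_1^\pi(x)$. A mixture of policies draws one of them at the start of the episode, and its value is the average of theirs. We measure an output $\widehat\pi$ by $J(\pi)-J(\widehat\pi)$, for every comparator $\pi$. For $v\colon\cS\to\mathbb R$ and $f_h\colon\cS\times\cA\to\mathbb R$, let
\[
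(\BB_hv)(s,a)=\EE[r_h+v(s_{h+1})\mid s_h=s,a_h=a],\qquad f_h(s,\pi)=\sum_a\pi_h(a\mid s)f_h(s,a).
\]
Every function with index $H+1$ is zero. We write $u_+=\max\{u,0\}$, and $\med$ denotes the median of three numbers.

\subsection{Offline Data Collecting Process}

The dataset $\cD$ consists of $K$ trajectories $\{(x_h^\tau,a_h^\tau,r_h^\tau)\}_{h=1}^H$, $\tau\in[K]$. We put $z_h^\tau=(x_h^\tau,a_h^\tau)$. The symbol $\hE$ averages over $\tau$, and we drop the index $\tau$ inside it. The following is the compliance condition of \citet{jin2021}.

\begin{assumption}[Compliance]\label{as:data}
For all $h$ and $\tau$, the conditional law of $(r_h^\tau,x_{h+1}^\tau)$ given $\{z_h^j\}_{j\le\tau}$ and $\{(r_h^j,x_{h+1}^j)\}_{j<\tau}$ is the one that the MDP assigns to $z_h^\tau$ at step $h$.
\end{assumption}

The experimenter may thus choose each action using everything observed so far.

\subsection{Function Class and Oracle}

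The learner has classes $\cF_h$ of functions from $\cS\times\cA$ to $[0,1]$. Let $\cF=\cF_1\times\dots\times\cF_H$.

\begin{assumption}[Realizability]\label{as:real}
For a known $\zeta\in[0,1]$, every policy $\pi$ and every $h$, some $f\in\cF_h$ satisfies $\|f-Q_h^\pi\|_\infty\le\zeta$.
\end{assumption}

Unlike completeness, this assumption is preserved when functions are added to $\cF_h$. The learner reaches the classes only through the following oracle, and by evaluating the functions it returns.

\begin{definition}[Regression Oracle]\label{def:oracle}
Given $h$ and finitely many triples $(z_i,b_i,y_i)\in(\cS\times\cA)\times\mathbb R\times\mathbb R$, the oracle returns a minimizer over $f\in\cF_h$ of
\[
\sum_i\bigl((f(z_i)-b_i)_+-y_i\bigr)^2 .
\]
We assume that minimizers exist and that ties are broken by a fixed rule.
\end{definition}

With $b_i=0$ this is ordinary least squares. For a neural network, the general case is least squares with a known offset and one more ReLU at the output.

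\section{What Can Replace Bellman Completeness?}\label{sec:why}

To compete with $\pi$, we need a lower bound on the value of our own policy and a matching upper bound on $J(\pi)$. We explain here why realizability provides both.

\subsection{Lower Bounds from Weights}\label{sec:weights}

For a policy $\pi$, functions $f=\{f_h\}$ and nonnegative weights $w=\{w_h\}$, define
\begin{equation}\label{eq:L}
L(\pi,f,w)=f_1(x,\pi)+\sum_{h=1}^H\hE\Bigl[w_h(z_h)\bigl(r_h+f_{h+1}(x_{h+1},\pi)-f_h(z_h)\bigr)\Bigr].
\end{equation}
At $f=Q^\pi$ the residuals in \eqref{eq:L} are pure noise. Hence $\min_{f\in\cF}L(\pi,f,w)$ is approximately a lower bound on $J(\pi)$, provided that $w$ is too simple to fit the noise.

The difficulty is to find simple weights for which this bound is large. The density ratio of a good policy would make it large, but that ratio is unknown and can be arbitrarily complex. We need another way to refute each candidate $f$ that claims a low value.

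\subsection{Upper Bounds from Rectified Tests}

A candidate that claims a low value must violate a Bellman inequality somewhere. Under completeness, regression locates the violation. Without completeness, the backup of the candidate can be an arbitrary function. The next lemma shows that we never have to learn it.

\begin{lemma}[Rectified Tests]\label{lem:key}
Let Assumption~\ref{as:real} hold. Let $Q_1,\dots,Q_H$ be any bounded functions on $\cS\times\cA$, and put $V_h=\max_aQ_h(\cdot,a)$. There is $f\in\cF$ such that the functions
\begin{equation}\label{eq:ev}
e_h=(f_h-Q_h)_+,\qquad v_h=\med\Bigl\{\min_af_h(\cdot,a),\ V_h,\ \max_af_h(\cdot,a)\Bigr\}
\end{equation}
have the following properties.
\begin{enumerate}[(i)]
\item For every policy $\pi$,
\[
J(\pi)\le V_1(x)+\sum_{h=1}^H\EE_\pi[e_h(s_h,a_h)]+2H\zeta .
\]
\item For every sequence $(x_h,a_h,r_h)_{h=1}^H$, with $z_h=(x_h,a_h)$ and $\nu_h=r_h+v_{h+1}(x_{h+1})-(\BB_hv_{h+1})(z_h)$,
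\[
\sum_{h=1}^Hh\,e_h(z_h)\bigl(r_h+V_{h+1}(x_{h+1})-Q_h(z_h)+2\zeta\bigr)\ge\frac12\sum_{h=1}^He_h(z_h)^2+\sum_{h=1}^Hh\,e_h(z_h)\,\nu_h .
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We construct $f$ and a policy $\widetilde\pi$ backwards. Once $\widetilde\pi_{h+1},\dots,\widetilde\pi_H$ are fixed, so is $Q_h^{\widetilde\pi}$. Choose $f_h\in\cF_h$ within $\zeta$ of it, and define $v_h$ by \eqref{eq:ev}. The number $v_h(s)$ lies between the smallest and largest values of $f_h(s,\cdot)$. We can therefore let $\widetilde\pi_h(\cdot\mid s)$ randomize between a minimizing and a maximizing action so that $f_h(s,\widetilde\pi)=v_h(s)$. Then $\|v_h-V_h^{\widetilde\pi}\|_\infty\le\zeta$ for every $h$. Since $Q_h^{\widetilde\pi}=\BB_hV_{h+1}^{\widetilde\pi}$, we get
\begin{equation}\label{eq:cons}
\|\BB_hv_{h+1}-f_h\|_\infty\le2\zeta .
\end{equation}

For every $(s,a)$, the definition of $v_h$ gives $\min\{V_h(s),f_h(s,a)\}\le v_h(s)\le\max\{V_h(s),f_h(s,a)\}$. As $V_h(s)\ge Q_h(s,a)$, it follows that
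\begin{equation}\label{eq:two}
f_h(s,a)-v_h(s)\le e_h(s,a)\qquad\text{and}\qquad v_h(s)-V_h(s)\le e_h(s,a).
\end{equation}

For (i), write
\[
J(\pi)=\EE_\pi[f_1(x,a_1)]+\sum_{h=1}^H\EE_\pi\bigl[(\BB_hv_{h+1}-f_h)(s_h,a_h)\bigr]+\sum_{h=2}^H\EE_\pi\bigl[f_h(s_h,a_h)-v_h(s_h)\bigr].
\]
Bound the first term using $f_1\le Q_1+e_1$, the second by \eqref{eq:cons}, and the third by \eqref{eq:two}.

For (ii), abbreviate $u_h=e_h(z_h)$, with $u_{H+1}=0$. If $u_h>0$, then $Q_h(z_h)=f_h(z_h)-u_h$. The second inequality in \eqref{eq:two}, applied at $z_{h+1}$, gives $V_{h+1}(x_{h+1})\ge v_{h+1}(x_{h+1})-u_{h+1}$. Together with \eqref{eq:cons}, this shows that whenever $u_h>0$,
\[
r_h+V_{h+1}(x_{h+1})-Q_h(z_h)+2\zeta\ge u_h-u_{h+1}+\nu_h .
\]
Multiply by $hu_h$ and sum over $h$. The claim follows from
\[
\sum_{h=1}^Hh\,u_h(u_h-u_{h+1})\ge\sum_{h=1}^H\frac h2\,(u_h^2-u_{h+1}^2)=\frac12\sum_{h=1}^Hu_h^2 .\qedhere
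\]
\end{proof}

Suppose that $V_1(x)$ is well below the value of a covered policy. By (i), $e$ is large under that policy, and hence on the data. By (ii), the weights $h\,e_h$ then reveal a positive Bellman residual.

The reason for the absence of an exponential factor is the second inequality in \eqref{eq:two}. It holds for every action, and in particular for the action that was logged next. Errors of underestimation therefore travel along the logged trajectories, and no change of measure is needed from one step to the next.

\section{Supervised Learning Suffices for Pessimism}

Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:guar} states its guarantee. Section~\ref{sec:lower} shows that a weaker oracle fails.

\subsection{Pessimism via Audited Regression}\label{sec:alg}

PAR takes an accuracy $\varepsilon\in(0,1]$ with $\varepsilon\ge\zeta$, a weight scale $\lambda\in(0,K]$ and a confidence level $\xi\in(0,1)$. Set
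\begin{equation}\label{eq:param}
n=2HKA,\quad G=9H^2K,\quad T=\Bigl\lceil\frac{4nG^2}{\varepsilon^2}\Bigr\rceil,\quad R=G\sqrt{\frac Tn},\quad m=\Bigl\lceil\frac{2\log(2nT/\xi)}{\varepsilon^2}\Bigr\rceil,
\end{equation}
and let $c_h=7\varepsilon(H-h+1)$.

Let $\cZ$ be the set of triples $(h,s,a)$ such that $s$ occurs at step $h$ in $\cD$ or $(h,s)=(1,x)$. Then $|\cZ|\le n$. The quantity $L(\pi,f,w)$ is an affine function of the restriction of $f$ to $\cZ$, which we regard as a vector. For an affine function $\Phi(f)=\langle\theta,f\rangle+\text{const}$, let $\Fit(\Phi)$ be a minimizer over $\cF$ of
\begin{equation}\label{eq:fit}
\Phi(f)+\frac\varepsilon n\sum_{z\in\cZ}f(z)^2 .
\end{equation}
This problem separates over $h$. It is solved by $H$ ordinary least-squares calls with labels $-n\theta(z)/(2\varepsilon)$. The quadratic term lies in $[0,\varepsilon]$, so $\Fit(\Phi)$ minimizes $\Phi$ to within $\varepsilon$.

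In the first phase of Algorithm~\ref{alg}, an ensemble proposes pessimistic values, and an auditor answers with the best rectified test. The tests are averaged into weights. The second phase extracts a policy from these weights.

\begin{algorithm}[ht]
\caption{Pessimism via Audited Regression (PAR)}\label{alg}
\begin{algorithmic}[1]
\STATE Input: Dataset $\cD$ and parameters $\varepsilon,\lambda,\xi$.
\FOR{$t=1,\dots,T$}
\STATE Draw fresh independent vectors $p_1,\dots,p_m$ uniformly from $[0,R]^{\cZ}$.
\STATE Set $g^t\leftarrow\frac1m\sum_{i=1}^m\Fit\bigl(\langle p_i,\cdot\rangle+\sum_{k<t}L(\pi^k,\cdot,w^k)\bigr)$.\hfill//Ensemble
\STATE Let $\pi^t$ be greedy for $g^t$, and set $Q_h^t\leftarrow g_h^t+c_h$ for all $h$.
\FOR{$h=1,\dots,H$}
\STATE Set $y_h^\tau\leftarrow r_h^\tau+\max_ag_{h+1}^t(x_{h+1}^\tau,a)-g_h^t(z_h^\tau)-5\varepsilon$ for all $\tau$.\hfill//Residual
\STATE Call the oracle on $\{(z_h^\tau,\,Q_h^t(z_h^\tau),\,4hy_h^\tau)\}_{\tau=1}^K$ to get $f\in\cF_h$.\hfill//Audit\label{line:audit}
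\STATE Set $e_h^t\leftarrow(f-Q_h^t)_+$ and $w_h^t\leftarrow4\lambda h\,e_h^t$.\hfill//Weight
\ENDFOR
\ENDFOR
\STATE Set $\bar w\leftarrow\frac1T\sum_{t=1}^Tw^t$.
\FOR{$j=1,\dots,m$}
\STATE Set $\widehat\pi_h^j(a\mid s)\propto\exp\bigl(\varepsilon\sum_{i<j}f_h^i(s,a)\bigr)$ for all $h$.\hfill//Policy
\STATE Set $f^j\leftarrow\Fit\bigl(L(\widehat\pi^j,\cdot,\bar w)\bigr)$.\hfill//Pessimism
\ENDFOR
\STATE Output: The uniform mixture $\widehat\pi$ of $\widehat\pi^1,\dots,\widehat\pi^m$.
\end{algorithmic}
\end{algorithm}

\subsection{Suboptimality under Realizability}\label{sec:guar}

Define the classes of ensembles and of rectified tests by
\[
\cG_h=\Bigl\{\frac1m\sum_{i=1}^jf_i:0\le j\le m,\ f_i\in\cF_h\Bigr\},\qquad
\cE_h=\bigl\{(f-g-c_h)_+:f\in\cF_h,\ g\in\cG_h\bigr\}.
\]
Note that $\cF_h\subseteq\cG_h$. Suppose that each $\cG_h$ has a supremum-norm cover of radius $1/(mK)$ by at most $N$ functions with values in $[0,1]$. For finite classes, we may take $N=\max_h(|\cF_h|+1)^m$. Put
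\[
\iota=4\log(2HN/\xi),\qquad\eta=60\lambda H^3\iota/K .
\]
We measure the uncertainty that $\cD$ leaves along a policy $\pi$ by
\begin{equation}\label{eq:gamma}
\Gamma(\pi)=\sum_{h=1}^H\sup_{e\in\cE_h}\Bigl\{\EE_\pi[e(s_h,a_h)]-\lambda\,\hE[e(z_h)^2]\Bigr\}.
\end{equation}
Finally, let $S(w)=\sum_h\hE[w_h(z_h)]$ and $\Omega^t=\frac\lambda2\sum_h\hE[e_h^t(z_h)^2]$. The learner can compute the certificate
\begin{equation}\label{eq:cert}
\widehat J=\frac1m\sum_{j=1}^mL(\widehat\pi^j,f^j,\bar w)-2\varepsilon\bigl(1+S(\bar w)\bigr)-\frac1T\sum_{t=1}^T\Omega^t-\eta .
\end{equation}

\begin{theorem}[Offline RL Reduces to Regression]\label{thm:main}
Let Assumptions~\ref{as:data} and~\ref{as:real} hold. The numbers of oracle calls, function evaluations and arithmetic operations in Algorithm~\ref{alg} are polynomial in $K,H,A,1/\varepsilon$ and $\log(1/\xi)$. With probability at least $1-2\xi$, simultaneously for all policies $\pi$,
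\[
J(\widehat\pi)\ \ge\ \widehat J\ \ge\ J(\pi)-\Gamma(\pi)-\frac{120\lambda H^3\iota}{K}-15H\varepsilon .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The proof is in Section~\ref{sec:pfmain}.
\end{proof}

Three features of the theorem deserve comment.

\vskip4pt
\noindent{\bf No Coverage Assumption:} As in \citet{jin2021}, the bound refers to the dataset that was actually collected, and only to the trajectory of the comparator. There need not be a behavior policy or a sampling distribution.

\vskip4pt
\noindent{\bf Uncertainty on Average:} The supremum in \eqref{eq:gamma} lies outside the expectation. A nonlinear class may contain, for each unseen point, a function that deviates only near that point. This makes every pointwise width large, but does not by itself make $\Gamma(\pi)$ large.

\vskip4pt
\noindent{\bf Tuning by Certificates:} The inequality $J(\widehat\pi)\ge\widehat J$ holds for each admissible choice of parameters. We can therefore try several choices and keep the best certificate, without knowing the coverage.

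\vskip4pt
To obtain rates, suppose that trajectory $\tau$ is generated by a possibly history-dependent policy, chosen after seeing trajectories $1,\dots,\tau-1$. Let $\mu_h$ be the average over $\tau$ of the conditional law of $z_h^\tau$ given those earlier trajectories. For a fixed behavior policy, this is its occupancy measure. Define
\[
C^\pi=\frac1H\sum_{h=1}^H\EE_{\mu_h}\Bigl[\Bigl(\frac{\mathrm dd_h^\pi}{\mathrm d\mu_h}\Bigr)^2\Bigr],
\]
with $C^\pi=\infty$ if a density does not exist. We have $1\le C^\pi\le\max_h\|\mathrm dd_h^\pi/\mathrm d\mu_h\|_\infty$, and the right-hand side is the usual single-policy concentrability coefficient.

\begin{corollary}[Competing with All Covered Policies]\label{cor:rate}
Let Assumption~\ref{as:real} hold, let the data be collected as above, and let $D\ge1$ and $\xi_0\in(0,1)$. Put $\varepsilon_0=\max\{\zeta,K^{-1/2}\}$. Run Algorithm~\ref{alg} for all pairs with $\lambda\in\{1,2,4,\dots\}\cap[1,K]$ and $\varepsilon\in\{\varepsilon_0,2\varepsilon_0,4\varepsilon_0,\dots\}\cap(0,1]$. If there are $k$ pairs, use $\xi=\xi_0/(3k)$. Let $\widehat\pi$ be the output with the largest certificate. With probability at least $1-\xi_0$, the following hold for all $\pi$.
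\begin{enumerate}[(i)]
\item If each $\cF_h$ has a supremum-norm $\delta$-cover of size at most $(3/\delta)^D$ for all $\delta\in(0,1]$, then
\[
J(\pi)-J(\widehat\pi)\le\widetilde O\Bigl(H^{3/2}\bigl(C^\pi D/K\bigr)^{1/4}\Bigr)+15H\zeta .
\]
\item If each $\cF_h$ lies in a linear space of dimension $D$, then
\[
J(\pi)-J(\widehat\pi)\le\widetilde O\Bigl(H^2\sqrt{C^\pi D/K}\Bigr)+15H\zeta .
\]
\end{enumerate}
The certificates use $N=(1+(3mK)^D)^m$ in (i) and $N=(3mK)^D$ in (ii). The notation $\widetilde O$ hides factors polylogarithmic in $K,H,A$ and $1/\xi_0$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The proof is in Appendix~\ref{app:rate}.
\end{proof}

Case (i) includes finite classes, with $D=\max\{1,\max_h\log|\cF_h|\}$, and neural networks with bounded inputs and weights. For rewards in $[0,1]$, case (ii) reaches error $\alpha$ from $\widetilde O(C^\pi H^6D/\alpha^2)$ trajectories. The bound of \citet{tkachuk2024} is $\widetilde O(C^4H^7D^4/\alpha^2)$, where $C$ must bound the density ratios of all policies.

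\vskip4pt
\noindent{\bf Limitations:} We do not know whether an oracle-efficient algorithm can improve the exponent $1/4$ in case (i). The polynomial running time is large, and it is relative to the oracle. Rectified regression is nonconvex even for linear classes, so the theorem does not subsume the oracle-free running time of \citet{zheng2026}. Since the tests in \eqref{eq:gamma} are one-sided, it also does not recover the elliptical bound of \citet{jin2021} for linear MDPs.

\subsection{Necessity of Misspecified Regression: An Oracle Lower Bound}\label{sec:lower}

PAR asks its oracle to fit labels whose regression function need not lie in $\cF_h$. Under completeness, fitted Q-iteration never does so, and it succeeds when all policies are covered \citep{chen2019}. Under partial coverage, such requests cannot be avoided.

\begin{definition}[Well-Specified Oracle]\label{def:weak}
Let the trajectories be independent and identically distributed. A query consists of a step $h$ and a function $y$ from trajectories to $[0,1]$. Its regression function is $\bar y(s,a)=\EE[y\mid s_h=s,a_h=a]$. A well-specified oracle with tolerance $\rho$ answers with some $f\in\cF_h$. If $\bar y$ agrees $\mu_h$-almost surely with a member of $\cF_h$, the answer must satisfy $\EE_{\mu_h}[(f-\bar y)^2]\le\rho$.
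\end{definition}

\begin{theorem}[Oracle Lower Bound]\label{thm:lower}
For all sufficiently large $H$, there is a finite family of instances on common state and action spaces with the following properties. Each instance consists of an MDP with two actions, classes $\cF_h$ of linear dimension at most six, and a well-specified oracle with tolerance $2^{-H/5}$.
\begin{enumerate}[(i)]
\item We have $\BB_hv\in\cF_h$ for all $v\colon\cS\to[0,1-1/H]$. In particular, Assumption~\ref{as:real} holds with $\zeta=0$.
\item The behavior policy is uniform, and an optimal policy $\pi^*$ satisfies $d_h^{\pi^*}\le4\mu_h$ for all $h$.
\item Consider any algorithm that reaches $\cF$ only through this oracle, and uses at most $2^{H/5}$ trajectories and $2^{H/5}$ queries. On some instance, its output satisfies $\EE[J(\pi^*)-J(\widehat\pi)]\ge1/(6H)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
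The proof is in Section~\ref{sec:pflower}.
\end{proof}

On the same instances, Corollary~\ref{cor:rate}(ii) gives any inverse polynomial error with polynomially many trajectories and calls to the oracle of Definition~\ref{def:oracle}.

\section{Proofs of the Main Theorems}

We derive the two theorems from Lemma~\ref{lem:key} and three auxiliary lemmas, which are proved in the appendices.

\subsection{Suboptimality of PAR}\label{sec:pfmain}

For $h\le H$, let $\cV_h$ consist of all functions of either of the forms
\[
\med\Bigl\{\min_af(\cdot,a),\ \max_ag(\cdot,a)+c_h,\ \max_af(\cdot,a)\Bigr\},\qquad
\frac{\sum_a\exp(\varepsilon m\,g(\cdot,a))f(\cdot,a)}{\sum_a\exp(\varepsilon m\,g(\cdot,a))},
\]
where $f\in\cF_h$ and $g\in\cG_h$. Let $\cV_{H+1}=\{0\}$. The first lemma controls the noise. Its bound depends on the size $m$ of one ensemble, and so only logarithmically on the number $T$ of rounds.

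\begin{lemma}[Uniform Concentration]\label{lem:conc}
Under Assumption~\ref{as:data}, with probability at least $1-\xi$, all choices of $e_h\in\cE_h$ and $v_{h+1}\in\cV_{h+1}$, $h\in[H]$, satisfy
\[
\sum_{h=1}^H4\lambda h\,\Bigl|\hE\Bigl[e_h(z_h)\bigl(r_h+v_{h+1}(x_{h+1})-(\BB_hv_{h+1})(z_h)\bigr)\Bigr]\Bigr|\le\frac\lambda2\sum_{h=1}^H\hE[e_h(z_h)^2]+\eta .
\]
\end{lemma}

The second lemma says that the ensembles are, on average, nearly as pessimistic as any fixed candidate.

\begin{lemma}[Regret of the Ensembles]\label{lem:ftpl}
For every dataset, with probability at least $1-\xi$ over the perturbations, every $f$ in the convex hull of $\cF$ satisfies
\[
\frac1T\sum_{t=1}^TL(\pi^t,f,w^t)\ge\frac1T\sum_{t=1}^TL(\pi^t,g^t,w^t)-3\varepsilon-2\varepsilon S(\bar w).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm makes $O(TmH)$ oracle calls on at most $n$ points each, so the claim about its cost follows from \eqref{eq:param}. We work on the events of Lemmas~\ref{lem:conc} and~\ref{lem:ftpl}, and fix a policy $\pi$.

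\vskip4pt
\noindent{\bf Step (i): Every audit succeeds.} Fix $t$, and let $y_h$ be the residuals of round $t$. For a test $e$, define
\[
U_h(e)=4\lambda h\,\hE[e(z_h)y_h]-\frac\lambda2\hE[e(z_h)^2].
\]
Up to a constant, $U_h(e)$ equals $-\frac\lambda2\hE[(e(z_h)-4hy_h)^2]$. By Line~\ref{line:audit}, $e_h^t$ therefore maximizes $U_h$ among the tests $(f-Q_h^t)_+$ with $f\in\cF_h$. Since $\pi^t$ is greedy for $g^t$,
\begin{equation}\label{eq:payoff}
L(\pi^t,g^t,w^t)-5\varepsilon S(w^t)-\Omega^t=\max_ag_1^t(x,a)+\sum_{h=1}^HU_h(e_h^t).
\end{equation}

Apply Lemma~\ref{lem:key} to $Q=Q^t$. It gives $e_h\in\cE_h$ and $v_h\in\cV_h$. By the choice of $c_h$,
\[
y_h=r_h+V_{h+1}(x_{h+1})-Q_h^t(z_h)+2\varepsilon .
\]
Since $\varepsilon\ge\zeta$, part (ii) of that lemma applies with $y_h$ in place of the bracket. Average it over the $K$ trajectories and multiply by $4\lambda$. Lemma~\ref{lem:conc} then gives
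\[
\sum_h4\lambda h\,\hE[e_h(z_h)y_h]\ge\Bigl(2\lambda-\frac\lambda2\Bigr)\sum_h\hE[e_h(z_h)^2]-\eta .
\]
Hence $\sum_hU_h(e_h^t)\ge\sum_hU_h(e_h)\ge\lambda\sum_h\hE[e_h(z_h)^2]-\eta$. Part (i) of Lemma~\ref{lem:key}, with $c_1=7H\varepsilon$, gives
\[
\max_ag_1^t(x,a)\ge J(\pi)-\sum_h\EE_\pi[e_h(s_h,a_h)]-9H\varepsilon .
\]
Substituting both bounds into \eqref{eq:payoff} and using \eqref{eq:gamma}, we obtain
\begin{equation}\label{eq:audit}
L(\pi^t,g^t,w^t)-5\varepsilon S(w^t)-\Omega^t\ge J(\pi)-\Gamma(\pi)-9H\varepsilon-\eta .
\end{equation}

\vskip4pt
\noindent{\bf Step (ii): The certificate is large.} Let $\bar f=\frac1m\sum_jf^j$, and let $\bar\pi$ be greedy for $\bar f$. At each $(h,s)$, the policies $\widehat\pi^j$ run exponential weights with rate $\varepsilon$ on gains in $[0,1]$. For any sequence of such gains, the regret over $m$ rounds is at most $(\log A)/\varepsilon+\varepsilon m/8$ \citep[Theorem~2.2]{cesa2006}. By \eqref{eq:param} this is at most $\varepsilon m$, so
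\[
\frac1m\sum_{j=1}^mf_h^j(s,\widehat\pi^j)\ge\bar f_h(s,\bar\pi)-\varepsilon\qquad\text{for all }h,s .
\]
The weights are nonnegative, and $L$ is affine in $w$. Therefore
\begin{align*}
\frac1m\sum_jL(\widehat\pi^j,f^j,\bar w)
&\ge L(\bar\pi,\bar f,\bar w)-\varepsilon-\varepsilon S(\bar w)\\
&\ge\frac1T\sum_tL(\pi^t,\bar f,w^t)-\varepsilon-\varepsilon S(\bar w)\\
&\ge\frac1T\sum_tL(\pi^t,g^t,w^t)-4\varepsilon-3\varepsilon S(\bar w).
\end{align*}
The second line uses that $\bar\pi$ is greedy for $\bar f$, and the third uses Lemma~\ref{lem:ftpl}. By \eqref{eq:cert} and \eqref{eq:audit},
\[
\widehat J\ge\frac1T\sum_t\Bigl(L(\pi^t,g^t,w^t)-5\varepsilon S(w^t)-\Omega^t\Bigr)-6\varepsilon-\eta\ge J(\pi)-\Gamma(\pi)-15H\varepsilon-2\eta .
\]

\vskip4pt
\noindent{\bf Step (iii): The certificate is valid.} Fix $j$. Choose $f\in\cF$ with $\|f_h-Q_h^{\widehat\pi^j}\|_\infty\le\zeta$ for all $h$, and put $v_h=f_h(\cdot,\widehat\pi^j)$. Then $v_h\in\cV_h$, $\|\BB_hv_{h+1}-f_h\|_\infty\le2\varepsilon$ and $v_1(x)\le J(\widehat\pi^j)+\varepsilon$. Split each residual in \eqref{eq:L} as
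\[
\bigl(r_h+v_{h+1}(x_{h+1})-(\BB_hv_{h+1})(z_h)\bigr)+(\BB_hv_{h+1}-f_h)(z_h).
\]
Lemma~\ref{lem:conc}, applied to the tests $e_h^t$, gives for every $t$
\[
L(\widehat\pi^j,f,w^t)\le J(\widehat\pi^j)+\varepsilon+2\varepsilon S(w^t)+\Omega^t+\eta .
\]
Average over $t$, and use $L(\widehat\pi^j,f^j,\bar w)\le L(\widehat\pi^j,f,\bar w)+\varepsilon$, which follows from \eqref{eq:fit}. Averaging over $j$ then gives $\widehat J\le J(\widehat\pi)$.
\end{proof}

\subsection{Lower Bound for Well-Specified Oracles}\label{sec:pflower}

\subsubsection{Construction of the Hard Instances}

Let $\cA=\{0,1\}$ and $M=3\cdot4^H$. The first action selects a branch $b$, which never changes afterwards. A state at step $h\ge2$ is a pair $(b,u)$ with a label $u\in[M]$. One branch $b^\dagger$ is the \emph{trap}, and the other is \emph{safe}. For each $h\ge2$, the labels are partitioned into three equal parts, with the colors \emph{live}, \emph{twin} and \emph{other}. Colors matter only in the trap. An instance is specified by $b^\dagger$ and the partitions.

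In the safe branch, every label is drawn uniformly from $[M]$. In the trap, the next label is drawn uniformly from the labels of a color, chosen as follows. On entering the trap, or on playing action $1$ at a live state, an independent coin selects live with probability $1-1/H$ and twin with probability $1/H$. In all remaining cases the color is other.

The reward is $0$ at step $1$ and $a_h/H$ at steps $2,\dots,H-1$. At step $H$ it is $1/H$, except at live states of the trap, where it is $0$.

Let $\cF_1$ consist of all $[0,1]$-valued functions of the action. For $h\ge2$, let $\cF_h$ consist of all $[0,1]$-valued functions of the action and of whether the state is safe, live in the trap, or not live in the trap. Rewards and transitions depend only on this information, which proves property (i).

The policy that enters the safe branch and then always plays $1$ earns the largest possible return, $(H-1)/H$. Its density ratio is at most $4$, which proves property (ii). With probability $(1-1/H)^{H-1}\ge\exp(-1)$, none of the $H-1$ coins selects twin. On that event, an agent in the trap either plays $0$ at one of the steps $2,\dots,H-1$ or ends at a live state, and so loses at least $1/H$. Thus every policy satisfies
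\begin{equation}\label{eq:trap}
J(\pi^*)-J(\pi)\ge\frac{\exp(-1)}{H}\,\PP_\pi(a_1=b^\dagger).
\end{equation}

\subsubsection{Hiding the Trap}

Let $\PP_0$ be the law of a trajectory under uniform actions when both branches are safe. The \emph{null answer} to a query $(h,y)$ is the conditional expectation of $y$ under $\PP_0$, given the branch and $a_h$. It belongs to $\cF_h$ in every instance. The oracle of an instance gives the null answer whenever Definition~\ref{def:weak} permits it. Otherwise it returns a member of $\cF_h$ that agrees with $\bar y$.

\begin{lemma}[Null Answers Are Valid]\label{lem:null}
Fix $b^\dagger$, and draw the partitions independently and uniformly. Run an algorithm as in Theorem~\ref{thm:lower}(iii) on the resulting data, giving it the null answer to every query. Then the law of the data is within total variation distance $o(1)$ of $\PP_0^{\otimes K}$. With probability $1-o(1)$, all the answers are permitted by Definition~\ref{def:weak}. Both $o(1)$ terms vanish as $H\to\infty$, uniformly over algorithms.
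\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It remains to prove (iii). Draw $b^\dagger$ uniformly as well. With data from $\PP_0^{\otimes K}$ and null answers, the output is independent of $b^\dagger$, so it enters the trap with probability $1/2$. By Lemma~\ref{lem:null}, the actual output enters it with probability at least $1/2-o(1)$. Since $\exp(-1)/2>1/6$, Equation~\eqref{eq:trap} gives an average loss of at least $1/(6H)$ for large $H$. Some instance attains at least this average.
\end{proof}

\appendix

\section{Proofs for the Upper Bounds}

\subsection{Proof of Lemma~\ref{lem:conc}}

\begin{proof}
Fix $h$ and deterministic $[0,1]$-valued functions $e$ and $v$. Put $\nu^\tau=r_h^\tau+v(x_{h+1}^\tau)-(\BB_hv)(z_h^\tau)$. Under the conditioning in Assumption~\ref{as:data}, $e(z_h^\tau)$ is known, and $\nu^\tau$ is centered and lies in an interval of length at most $2$. By Hoeffding's lemma, for each real $\theta$ the process
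\[
\exp\Bigl(\theta\sum_{j\le\tau}e(z_h^j)\nu^j-\frac{\theta^2}2\sum_{j\le\tau}e(z_h^j)^2\Bigr)
\]
is a supermartingale. Take $\theta=\pm1/(4H)$ and apply Markov's inequality. With probability at least $1-2\exp(-\iota)$,
\begin{equation}\label{eq:single}
\bigl|\hE[e(z_h)\nu]\bigr|\le\frac{\hE[e(z_h)^2]}{8H}+\frac{4H\iota}K .
\end{equation}

Let $\delta=1/(mK)$. A pair $(e,v)\in\cE_h\times\cV_{h+1}$ is specified by the form of $v$ and by at most four members of $\cG_h\cup\cG_{h+1}$. Replacing these members by elements of the covers leaves at most $2N^4$ pairs. Since $4HN^4\exp(-\iota)\le\xi$, Equation~\eqref{eq:single} holds for all such pairs and all $h$ with probability at least $1-\xi$.

The replacement changes $e$ by at most $2\delta$ and $e^2$ by at most $4\delta$. The median is $1$-Lipschitz in the supremum norm, and the softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence $v$ changes by at most $\delta+2\varepsilon m\delta\le3/K$, and $\nu$ by at most $6/K$. As $|\nu|\le2$, the two sides of \eqref{eq:single} change by at most $11/K$ in total. Since $\iota\ge1$, all pairs in $\cE_h\times\cV_{h+1}$ satisfy
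\[
\bigl|\hE[e(z_h)\nu]\bigr|\le\frac{\hE[e(z_h)^2]}{8H}+\frac{15H\iota}K .
\]
Multiply by $4\lambda h\le4\lambda H$ and sum over $h$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ftpl}}

\begin{proof}
We follow \citet{kalai2005}. Write $\ell_t(f)=L(\pi^t,f,w^t)$, and let $\theta_t\in\mathbb R^{\cZ}$ be its linear part. Since $0\le w_h^t\le4\lambda H$ and $\lambda\le K$,
\begin{equation}\label{eq:norm}
\|\theta_t\|_1\le1+2S(w^t)\le G .
\end{equation}
Let $\phi_t(p)=\Fit(\langle p,\cdot\rangle+\sum_{k<t}\ell_k)$. Let $\bar g^t$ be the mean of $\phi_t(p)$ when $p$ is uniform on $[0,R]^{\cZ}$. Given the earlier rounds, $g^t$ is an average of $m$ independent copies of $\phi_t(p)$. By Hoeffding's inequality and \eqref{eq:param}, with probability at least $1-\xi$, we have $|g^t-\bar g^t|\le\varepsilon$ on $\cZ$ for all $t$. By \eqref{eq:norm}, this implies
\begin{equation}\label{eq:sample}
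\ell_t(g^t)\le\ell_t(\bar g^t)+\varepsilon+2\varepsilon S(w^t).
\end{equation}

The rest of the argument holds for every sequence $\ell_t$ satisfying \eqref{eq:norm}, so its adaptivity is immaterial. Fix $p$, and let $\ell_0(f)=\langle p,f\rangle+\frac\varepsilon n\sum_zf(z)^2$, which lies in $[0,nR+\varepsilon]$. For each $t\ge0$, the function $\phi_{t+1}(p)$ minimizes $\sum_{k=0}^t\ell_k$ over $\cF$. Induction on $T$ gives $\sum_{t=0}^T\ell_t(\phi_{t+1}(p))\le\sum_{t=0}^T\ell_t(f)$ for all $f\in\cF$. Averaging over $p$ yields
\[
\sum_{t=1}^T\ell_t(\bar g^{t+1})\le\sum_{t=1}^T\ell_t(f)+nR+\varepsilon .
\]

Next, $\phi_{t+1}(p)=\phi_t(p+\theta_t)$. The laws of $p$ and $p+\theta_t$ are within total variation distance $G/R$, and $\ell_t$ varies by at most $G$ on $[0,1]^{\cZ}$. Hence $\ell_t(\bar g^t)\le\ell_t(\bar g^{t+1})+G^2/R$. By \eqref{eq:param},
\[
\sum_{t=1}^T\bigl(\ell_t(\bar g^t)-\ell_t(f)\bigr)\le nR+\varepsilon+\frac{TG^2}R=2G\sqrt{nT}+\varepsilon\le2\varepsilon T .
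\]
This extends to the convex hull of $\cF$, because the $\ell_t$ are affine. Combining it with \eqref{eq:sample} proves the lemma.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}\label{app:rate}

\begin{proof}
The stated values of $N$ are valid. In case (i), cover each of the $m$ summands separately, allowing it to be absent. In case (ii), $\cG_h$ lies in the unit ball of a normed space of dimension at most $D$, so the volume bound applies. The data satisfy Assumption~\ref{as:data} by the tower property.

Consider one run. For a fixed $[0,1]$-valued $e$, let $X_\tau=e(z_h^\tau)^2$, and let $\bar X_\tau$ be its conditional mean given the earlier trajectories. Since $\exp(-u)\le1-u/2$ on $[0,1]$, the process $\exp(\sum_{j\le\tau}(\bar X_j/2-X_j))$ is a supermartingale. With probability at least $1-\exp(-\iota)$, we thus have $\EE_{\mu_h}[e^2]\le2\hE[e(z_h)^2]+2\iota/K$. Take a union bound over $h$ and over the $N^2$ tests formed from the cover. Passing to the cover changes $e^2$ by at most $4/K$. Hence, with probability at least $1-\xi$,
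\[
\EE_{\mu_h}[e^2]\le2\hE[e(z_h)^2]+14\iota/K\qquad\text{for all }h\text{ and }e\in\cE_h .
\]
If $\omega=\mathrm dd_h^\pi/\mathrm d\mu_h$, then $\omega e-\lambda e^2/2\le\omega^2/(2\lambda)$ pointwise. It follows that $\Gamma(\pi)\le HC^\pi/(2\lambda)+7\lambda H\iota/K$.

With probability at least $1-\xi_0$, this bound and Theorem~\ref{thm:main} hold for all $k$ runs. The selected policy has value at least the largest certificate. Therefore, for every pair $(\varepsilon,\lambda)$ on the grid,
\[
J(\pi)-J(\widehat\pi)\le\frac{HC^\pi}{2\lambda}+\frac{127\lambda H^3\iota}K+15H\varepsilon .
\]
Note that $\iota$ does not depend on $\lambda$. Put $\lambda^*=\sqrt{C^\pi K/(H^2\iota)}$. If $\lambda^*\in[1,K]$, a grid point in $(\lambda^*/2,\lambda^*]$ gives
\begin{equation}\label{eq:final}
J(\pi)-J(\widehat\pi)\le128H^2\sqrt{C^\pi\iota/K}+15H\varepsilon .
\end{equation}
Otherwise the right-hand side of \eqref{eq:final} exceeds $1$, and the inequality is trivial.

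In case (ii), $\iota=\widetilde O(D)$, and we take $\varepsilon=\varepsilon_0$. In case (i), $\iota=\widetilde O(D/\varepsilon^2)$. Put $\varepsilon^*=H^{1/2}(C^\pi D/K)^{1/4}$. If $\varepsilon^*>1$, the claim is trivial. If $\varepsilon^*\le\varepsilon_0$, take $\varepsilon=\varepsilon_0$ in \eqref{eq:final}. In the remaining case, take a grid point in $(\varepsilon^*/2,\varepsilon^*]$.
\end{proof}

\section{Proof of Lemma~\ref{lem:null}}

\begin{proof}
Fix the internal randomness of the algorithm. Since it receives null answers, each of its queries is a function of the data alone. Extend $\PP_0$ to a law $\PP_0^+$ on colored trajectories as follows. In branch $b^\dagger$, generate colors from the actions and from independent coins by the rule of the trap, without letting them affect the labels or rewards.

\vskip4pt
\noindent{\bf Step (i): Coupling.} Draw $K+2$ colored trajectories from one random instance. Their actions and colors have the same law as under $(\PP_0^+)^{\otimes(K+2)}$. Condition on these. In both models, the probability that some label is repeated within a step is at most $3H(K+2)^2/M$. Given no repetition, symmetry makes the labels uniform over distinct tuples in both models, independently across steps. The rewards differ only if some trajectory is live at step $H$, which has probability at most $(K+2)2^{-(H-1)}$. The total variation distance between the two laws is therefore at most
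\[
\Delta=3H(K+2)^2/M+(K+2)2^{-(H-1)}=O(2^{-4H/5}).
\]
This proves the first claim.

\vskip4pt
\noindent{\bf Step (ii): Averages over cells.} Consider a query $(h,y)$. Divide the colored trajectories into at most eight cells according to the branch, the action $a_h$ and, in the trap with $h\ge2$, the color at step $h$. Cell $k$ has the same probability $p_k$ in the instance and under $\PP_0^+$. We discard cells with $p_k=0$. Let $\theta_k$ and $\theta_k^0$ be the conditional means of $y$ on cell $k$ in the instance and under $\PP_0^+$.

Let $Y$ and $Y'$ be the values of $y\,\mathbf 1\{\text{cell }k\}$ on the two extra trajectories. Given the instance and the data, they are independent with mean $p_k\theta_k$. Under $(\PP_0^+)^{\otimes(K+2)}$ and given the data, they are independent with mean $p_k\theta_k^0$. By Step (i),
\[
\EE\bigl[p_k^2(\theta_k-\theta_k^0)^2\bigr]=\EE\bigl[(Y-p_k\theta_k^0)(Y'-p_k\theta_k^0)\bigr]\le2\Delta .
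\]
Put $\kappa=2^{-H/5}/(10H)$. By Markov's inequality and a union bound,
\begin{equation}\label{eq:cells}
p_k|\theta_k-\theta_k^0|\le\kappa\qquad\text{for all queries and all cells},
\end{equation}
except with probability $16\cdot2^{H/5}\Delta/\kappa^2=O(H^22^{-H/5})$.

\vskip4pt
\noindent{\bf Step (iii): Validity.} Assume \eqref{eq:cells}, and suppose that $\bar y$ agrees almost surely with a member of $\cF_h$. Then $\bar y$ equals $\theta_k$ on cell $k$. On a safe cell, or on any cell when $h=1$, the null answer is $\theta_k^0$. Such a cell contributes at most $\kappa$ to the squared error.

Now let $h\ge2$, and consider the trap cells for one action. They have total probability $1/4$. Membership in $\cF_h$ forces $\theta_{\rm twin}=\theta_{\rm other}$, if the latter cell is present. Under $\PP_0^+$, the live and twin cells differ only by a coin that is independent of the visible trajectory. Thus $\theta^0_{\rm live}=\theta^0_{\rm twin}$ and $p_{\rm live}=(H-1)p_{\rm twin}$. By \eqref{eq:cells},
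\[
p_{\rm live}\,|\theta_{\rm live}-\theta_{\rm twin}|\le H\kappa .
\]
Let $\bar\theta$ and $\bar\theta^0$ be the $p_k$-weighted means of $\theta_k$ and $\theta_k^0$ over these cells. The null answer on them is $\bar\theta^0$, and \eqref{eq:cells} gives $\frac14|\bar\theta-\bar\theta^0|\le3\kappa$. All these means lie in $[0,1]$, and the weighted mean minimizes the weighted squared deviation. Hence
\[
\sum_kp_k(\theta_k-\bar\theta^0)^2\le\sum_kp_k(\theta_k-\theta_{\rm twin})^2+\frac14(\bar\theta-\bar\theta^0)^2\le(H+3)\kappa .
\]
Summing over both actions and both branches, the squared error of the null answer is at most $(2H+8)\kappa\le2^{-H/5}$. The answer is therefore permitted by Definition~\ref{def:weak}.
\end{proof}

\end{document}
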